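# Adversarial Multi-armed Bandit Problem with Known Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit problem with known trend of Bouneffouf and Féraud without its stochastic assumption. An arm already played $n$ times pays $D(n)$ times a base reward, and the base rewards change arbitrarily over time. We determine the trends for which sublinear policy regret is possible: *they are exactly those for which $1/D$ is concave*. For all these trends, one algorithm has regret at most $16\ln T\sqrt{KT\ln K}$ against the family of schedules that are optimal in stationary environments. For Lipschitz shapes this rate is optimal up to logarithms. For every other continuous shape, acting on the time scale of the horizon, the regret is linear against every benchmark that is exact in stationary environments. Finally, for $D(n)=(1+n)^{-a}$ with $0<a<1$, an algorithm that uses the trend has regret bounded independently of $T$, although the rewards are adversarial and only the played arm is observed.

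## I. INTRODUCTION

In the Multi-Armed Bandit (MAB) problem, a player selects one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. The rewards need not be drawn from fixed distributions. For any sequence of rewards, EXP3 loses $O(\sqrt{KT\ln K})$ against the best single arm [2]. Single arms are the natural benchmark because they are the optimal policies of the stationary problem.

Bouneffouf and Féraud [1] introduced a variant in which the base reward of an arm is multiplied by a known function $D$ of its number of plays. They asked whether standard bandit algorithms can be adapted to it, and proposed A-UCB for i.i.d. base rewards. In their applications (active learning, music and interface recommendation), the base rewards also move: a song wears out when it is played, and tastes change whether it is played or not. For which trends can the player still compete with the optimal policies of the stationary problem?

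The difficulty is that plays cannot be undone. A competing policy has its own play counts, and it may have kept fresh an arm that the player has worn out. One might expect linear regret for every non-constant trend. We prove the following instead.

1. If $1/D$ is concave, the regret is $\tilde O(\sqrt{KT})$, with no other condition on the trend. The benchmark is the greedy oracle of [1], with time sharing and with its weights chosen in hindsight (Theorem 1).
2. For any other shape the regret is linear, whichever benchmark is chosen among those that are exact in stationary environments. For strictly decreasing shapes, no schedule can be added to the greedy benchmark (Theorem 2).
3. For a known power-law trend the regret is bounded, while the total gain can grow as $T^{1-a}$ (Theorem 3).

Section II reviews related work. Section III gives the setting, the algorithms, the theorems and their proofs. Section IV applies the criterion to decreasing, sigmoid and Gaussian trends, and Section V concludes.

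## II. RELATED WORK

Rewards that depend only on the number of plays are called *rested*. For decreasing rested rewards, the greedy oracle is optimal [3], and it can be learned at nearly the stationary rate [4], [5]. Known trends also appear in [6], and increasing rewards in [3], [7]. In these works the mean reward does not depend on the date.

The closest work is that of Seznec et al. [8]. They give one algorithm for rewards that decay with use and for rewards that decay with time. They also show that when both effects are present, every algorithm can be made to lose $\lfloor T/8\rfloor$ against the best sequence of plays. Graph-triggered bandits [9] interpolate between the two effects.

Comparing with a policy on its own history gives the *policy regret* of Arora, Dekel and Tewari [10]. It is linear against general adversaries with unbounded memory. With bounded memory and bandit feedback, it is of order $T^{2/3}$ [10], [11]. Results for unbounded memory require the influence of old decisions to be controlled [12]. In our setting a play is never forgotten.

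In adversarial bandits with knapsacks [13], the player does not know whether to spend or to save, and this rules out sublinear regret. Our linear lower bound borrows the idea of a phase of small rewards followed by a phase of large ones.

We use several other known tools. Algorithm 1 is a form of EXP3.S [2], based on the fixed-share update [14], and Lemma 4 adapts the analysis in [15]. The hidden window in Theorem 2(c) comes from [16]. Algorithm 2 combines a logarithmic barrier [17] with the fact that curved decision sets allow fast rates [18]. For pure power laws, Lemma 1 becomes a case of Hölder's inequality that Fischer studied as a functional inequality [19].

To our knowledge, the criterion on $1/D$, the uniqueness of the benchmark and the bounded regret are new. The main idea is that concavity of $1/D$ lets the player reproduce the income of any greedy schedule, arm by arm, from any state.

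## III. PROBLEM STATEMENT

Let $T\ge K\ge2$. A *trend* is a continuous function $D:[0,\infty)\to(0,1]$. Base rewards $r_i(t)\in[0,1]$ are fixed in advance and are otherwise arbitrary. Let $n_i(t)$ be the number of plays of arm $i$ in the first $t$ rounds. In round $t$, the policy $\phi$ selects $i_t$ and receives
$$z(t)=r_{i_t}(t)\,D\big(n_{i_t}(t-1)\big).$$
It observes nothing else. Its gain is $G_\phi=\sum_{t\le T}z(t)$. We write
$$\psi=1/D,\qquad F(x)=\int_0^xD,\qquad U_\mu(x)=\sum_i\mu_iF(x_i),\qquad \Delta_s=\Big\{x\in\mathbb R_+^K:\sum_ix_i=s\Big\}.$$

**Definition 1.** A *schedule* is a path $m(s)\in\Delta_s$, $0\le s\le T$, with nondecreasing coordinates. Its gain is
$$G(m)=\sum_{t=1}^T\sum_ir_i(t)\big[F(m_i(t))-F(m_i(t-1))\big].$$
A *benchmark* is a set $\Pi$ of schedules. The regret against it is $R(T)=\sup_{m\in\Pi}G(m)-E[G_\phi]$.

Schedules are Lipschitz, and they represent randomized policies. Indeed, the constraints $x_{t,i}\ge0$, $\sum_ix_{t,i}=1$ and $\lfloor m_i(t)\rfloor\le\sum_{u\le t}x_{u,i}\le\lceil m_i(t)\rceil$ define an integral flow polytope. So the increments of $m$ are the marginals of a random sequence of plays whose counts stay within 1 of $m$. For monotone $D$, its expected gain is within $3K$ of $G(m)$.

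**Definition 2.** A benchmark is *complete* if $\sup_{m\in\Pi}U_\mu(m(s))=\max_{\Delta_s}U_\mu$ for all $\mu\in[0,1]^K$ and $s\le T$.

Thus a complete benchmark has the optimal value in every stationary problem of every length. The *fixed mixtures* $m(s)=s\pi$, $\pi\in\Delta_1$, form a complete benchmark for every trend. For a constant trend, the single arms are enough.

**Definition 3.** Let $\psi$ be concave and $\theta\in(0,\infty)^K$. The *greedy schedule* $m^\theta(s)$ is the maximizer of $U_\theta$ on $\Delta_s$ that gives equal counts to arms of equal weight. The set of greedy schedules is $\mathcal G$.

Fact 1 below justifies this definition. The schedule $m^\theta$ shares its time among the arms that maximize $\theta_iD(m_i)$, so it is the continuous form of the oracle in [1, Definition 2]. The benchmark $\mathcal G$ is complete by construction.

### A. Exponential Weights with a Trend

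The first algorithm works directly on the observed rewards and does not use $D$.

> **Algorithm 1.** EXP3.S on the observed rewards
>
> **Require:** $\gamma\in(0,1]$. Set $\eta=\gamma/K$ and $y_{1,i}=1/K$.
>
> **Foreach** $t=1,\dots,T$ **do**
> 1. Draw $i_t$ with probabilities $p_{t,i}=(1-\gamma)y_{t,i}+\eta$, and observe $z(t)$.
> 2. Set $\hat g_{t,i}=z(t)\mathbf 1\{i_t=i\}/p_{t,i}$ and $Z_t=\sum_iy_{t,i}e^{\eta\hat g_{t,i}}$.
> 3. Set $y_{t+1,i}=(1-\frac1T)\,y_{t,i}e^{\eta\hat g_{t,i}}/Z_t+\frac1{KT}$.
>
> **End**

**Theorem 1.** *Let $1/D$ be concave and let $G^*=\sup_{m\in\mathcal G}G(m)$. For all base rewards, the regret of Algorithm 1 against $\mathcal G$ satisfies*
$$R(T)\le\gamma G^*+\frac{64K\ln K\ln^2T}{\gamma}.$$
*In particular, $\gamma=\min\{1,8\ln T\sqrt{K\ln K/T}\}$ gives $R(T)\le16\ln T\sqrt{KT\ln K}$.*

For the converse, we let the trend act on the time scale of the horizon. Fix a continuous *shape* $d:[0,\infty)\to(0,1]$ and an integer $\tau\ge1$. Put $D(x)=d(x/N)$ and $T=\tau N$. A schedule $m$ on $[0,\tau]$ is played as $s\mapsto Nm(s/N)$. For a benchmark $\Pi$ on $[0,\tau]$, let $R_N^*(\Pi)=\inf_\phi\sup_rR(T)$, where the policy knows $d$, $N$, $\tau$ and $\Pi$.

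**Theorem 2.** *Let $\Pi$ be any benchmark on $[0,\tau]$ that is complete for $d$.*

*(a) If $1/d$ is not concave on $[0,\tau/4]$, then $\liminf_{N\to\infty}R_N^*(\Pi)/T>0$.*

*(b) The same conclusion holds if $1/d$ is concave and strictly increasing and $\Pi\not\subseteq\mathcal G$.*

*(c) If $1/d$ is concave and Lipschitz, there is $c=c(d,\tau)>0$ such that $R_N^*(\mathcal G)\ge c\sqrt{KT}$ whenever $T\ge K/c$.*

*Parts (a) and (b) hold even if the player sees the whole vector $r(t)$ before selecting $i_t$.*

Together, the two theorems give the characterization. **A shape admits, for every $\tau$, a complete benchmark with sublinear regret if and only if its reciprocal is concave.**

### B. Regularized Leader with Known Trend

Now let $D(x)=(1+x)^{-a}$ with $0<a<1$, and let the horizon grow while the trend stays fixed.

For $j\ge1$, reserve the $K$ rounds ending at round $K\lceil j^{2/a}\rceil$ for the $j$-th *sweep*, in which each arm is played once. These blocks are disjoint. Let $J_t$ be the number of sweeps completed before round $t$, and put
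$$\delta_t=D(J_t),\qquad c_t=(t-1+K)^{-a},$$
$$\Phi_t(S)=\max_{\pi\in\Delta_1}\sum_i\Big[S_i\pi_i^{1-a}+2\delta_t\ln(K\pi_i)\Big].$$

> **Algorithm 2.** Adjusted Follow the Regularized Leader (A-FTRL)
>
> **Require:** $a$. Set $S_i(0)=1$ for all $i$.
>
> **Foreach** $t=1,2,\dots$ **do**
> 1. Let $\pi_t$ attain $\Phi_t(S(t-1))$, and set $S(t)=S(t-1)$.
> 2. If $t$ belongs to a sweep, play the prescribed arm.
> 3. Otherwise draw $i=i_t$ with probabilities $p_{t,i}\propto\pi_{t,i}^{1-a}/D(n_i(t-1))$. Recover $r_i(t)=z(t)/D(n_i(t-1))$, and add $c_tr_i(t)/p_{t,i}$ to $S_i(t)$.
>
> **End**

A-UCB multiplies its index by the trend. A-FTRL divides by it, so that extra plays compensate for the wear of an arm.

**Theorem 3.** *For every horizon and all base rewards, the regret of A-FTRL against the greedy schedules and the fixed mixtures satisfies*
$$R(T)\le\frac Ka\Big(7\ln K+\frac{30}{a^2}\Big).$$

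This is consistent with Theorem 2, because here $N=1$ and $\tau\to\infty$.

### C. Proof of Theorem 1

Lemma 1 shows that the player can imitate a greedy schedule from any state. Lemmas 2 and 3 show that the imitating strategy changes slowly, whatever the player does. Lemma 4 shows that Algorithm 1 competes with such strategies. We start with a fact.

**Fact 1.** *If $\psi$ is concave, then $m^\theta$ is well defined and is a schedule. It suffices to prove Theorem 1 when $\psi$ is smooth and $\psi'$ is bounded below by a positive constant.*

*Proof.* A positive concave function on $[0,\infty)$ is nondecreasing. It is strictly increasing except possibly on a final half-line, where it is constant. So $F$ is concave, and averaging a maximizer over arms of equal weight gives a symmetric maximizer.

Suppose two symmetric maximizers differ. In each coordinate where they differ, $F$ is affine between the two values, so both lie on the final half-line. Optimality of the midpoint shows that all these coordinates have the same weight. By symmetry the nonzero differences are all equal, which is impossible since they sum to zero.

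If $\psi$ is strictly increasing, the optimality conditions read
$$\psi(m_i^\theta(s))=\max\{\psi(0),\theta_ie^{\lambda(s)}\}\tag{1}$$
with $\lambda$ continuous and increasing. Hence $m^\theta$ is a schedule.

In general, take a smooth probability density $\kappa$ supported in $(0,1)$, and let $\psi_k(x)=x/k+\int\psi(x+u/k)\kappa(u)\,du$. These functions are smooth, concave and at least 1, they satisfy $\psi_k'\ge1/k$, and they converge to $\psi$ uniformly on $[0,T]$. By compactness and uniqueness, their greedy schedules converge pointwise to $m^\theta$, which is therefore a schedule. For fixed $r$ and $\theta$, both $G(m^\theta)$ and the expected gain of Algorithm 1 converge. So the inequality $(1-\gamma)G(m^\theta)\le E[G_\phi]+64K\ln K\ln^2T/\gamma$ passes to the limit. ∎

Assume this regularity from now on. Fix $m=m^\theta$ with $\theta_1\ge\dots\ge\theta_K$. By (1),
$$m_i(s)=H(\lambda(s)+\ln\theta_i),\qquad H(u)=\psi^{-1}\big(\max\{\psi(0),e^u\}\big).$$
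Call arm $i$ *active* if $\theta_ie^{\lambda(s)}\ge\psi(0)$; arm 1 is active from time 0. The right derivative $w_i(s)=H'(\lambda(s)+\ln\theta_i)$ equals $\psi(m_i)/\psi'(m_i)$ for active arms and 0 for the others.

Since $\psi/\psi'$ is nondecreasing, $H$ is convex. So each $w_i$ is nondecreasing in $s$, and $w_1\ge\dots\ge w_K$. Each $w_i$ is piecewise smooth, with at most one jump, at activation. The velocity of the schedule is
$$v_i=\dot m_i=w_i/W,\qquad W=\sum_jw_j.$$
Concavity gives $\psi(x)\ge x\psi'(x)$, so $W(s)\ge s$.

**Lemma 1.** *If $x\ge0$ and $\sum_ix_i\le s$, then*
$$\sum_iv_i(s)\,\frac{\psi(x_i)}{\psi(m_i(s))}\le1.$$

*Proof.* For an active arm, the tangent inequality gives
$$w_i\frac{\psi(x_i)}{\psi(m_i)}=\frac{\psi(x_i)}{\psi'(m_i)}\le w_i+x_i-m_i.$$
The counts $m_i$ of the active arms sum to $s$. Sum over these arms and divide by $W$. ∎

For a vector path $f$, let $V^-(f)=\sup\sum_k\sum_i(f_i(u_k)-f_i(u_{k+1}))_+$, the supremum being over $u_0<u_1<\cdots$. This is the downward variation. The upward variation $V^+$ is defined likewise.

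The next lemma is needed for very flat trends, for which $W$ can be arbitrarily large.

**Lemma 2.** *There is a path $\tilde v:[0,T]\to\Delta_1$ with*
$$\int_0^T\sum_i(v_i-\tilde v_i)_+\,ds\le1,\qquad V^-(\tilde v)\le6(1+\ln T)\ln K.$$

*Proof.* The gap $\Gamma_i=m_1-m_i$ is nondecreasing in $s$ and in $i$. Let $s_i$ be the first time it reaches $1/K$, with $s_i=\infty$ if it never does. Then $s_1\ge\dots\ge s_K>0$.

Put $\tilde w_i=w_1$ before $s_i$ and $\tilde w_i=w_i$ from $s_i$ on. Let $\tilde W=\sum_i\tilde w_i$ and $\tilde v=\tilde w/\tilde W$. Since $\tilde w\ge w$,
$$\sum_i(v_i-\tilde v_i)_+\le1-\frac W{\tilde W}\le\frac{\tilde W-W}{W}=\sum_{i:\,s<s_i}\dot\Gamma_i.$$
The right side integrates to at most 1. This proves the first claim.

Convexity of $H$ gives
$$w_i\ln(\theta_1/\theta_i)\le\Gamma_i\le w_1\ln(\theta_1/\theta_i).$$
When $s_i\le T$, use the right inequality at $s_i$, and the left one with $\Gamma_i\le T$. This yields
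$$w_i(s)\le KT\,w_1(s_i)\qquad(s\le T).\tag{2}$$

Let $\rho_i=\tilde w_i/w_1$ and $\sigma=\sum_i\rho_i\in[1,K]$, so that $\tilde v=\rho/\sigma$. The $\rho_i$ are nonincreasing in $i$, hence $\tilde v_i\le\min\{1/i,\rho_i\}$.

Fill in each of the finitely many jumps of $\rho$ with a line segment, treating simultaneous jumps one at a time in decreasing order of $i$. This cannot decrease the variation of $\rho/\sigma$. Along the resulting continuous path, let
$$Q=\int\sum_i\frac{(d\rho_i)_-}{\sigma}.$$
Since $\sigma$ starts at its maximum $K$, we have $\int(d\ln\sigma)_+\le\int(d\ln\sigma)_-\le Q$. The identity $d\tilde v_i=d\rho_i/\sigma-\tilde v_i\,d\ln\sigma$ then gives $V^-(\tilde v)\le2Q$.

Fix $i\ge2$ with $s_i\le T$. The only downward jump of $\rho_i$ is at $s_i$. During this jump $\sigma\ge i-1$, so it contributes at most $1/(i-1)\le2/i$ to $Q$. After $s_i$ we have $(d\rho_i)_-\le\rho_i\,d\ln w_1$, because $w_i$ is nondecreasing. By (2), with $u=\ln(w_1(s)/w_1(s_i))$, this part contributes at most
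$$\int_0^\infty\min\{1/i,\;KTe^{-u}\}\,du=\frac{1+\ln(iKT)}i.$$
Summing over $i\ge2$ and using $K\le T$ gives $Q\le3(1+\ln T)\ln K$. ∎

Let $g_{t,i}=r_i(t)D(n_i(t-1))$ be the reward available to the player from arm $i$ in round $t$. Put $\Lambda=24\ln K\ln T$ and $q_0=0$.

**Lemma 3.** *There are vectors $q_t\ge0$ with $\sum_iq_{t,i}\le1$, each determined before round $t$, such that for every sequence of plays*
$$G(m)\le3+\sum_tq_t\cdot g_t,\qquad\sum_t\sum_i(q_{t,i}-q_{t-1,i})_+\le\Lambda.$$

*Proof.* Let $s_*$ be the first $s\in[1,T]$ with $W(s)\ge KT^2$, or $T$ if there is none. Define
$$q_i(s)=\begin{cases}0,&s<1,\\ v_i(s)\,\psi(n_i(\lfloor s\rfloor))/\psi(m_i(s)),&1\le s<s_*,\\ \tilde v_i(s),&s\ge s_*,\end{cases}$$
and $q_t=\int_{t-1}^tq(s)\,ds$. This depends on the plays only through $n(t-1)$. By Lemma 1, its coordinates sum to at most 1.

The gain $G(m)$ is the integral of $\sum_ir_i(\lceil s\rceil)v_iD(m_i)$. The interval $[0,1)$ contributes at most 1. On $[1,s_*)$ we have exactly $v_iD(m_i)=q_iD(n_i)$. For an active arm,
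$$D(m_i)-D(n_i)\le D(m_i)-D(T)\le\frac{T\psi'(m_i)}{\psi(m_i)}=\frac T{w_i}.$$
Hence, on $[s_*,T)$,
$$v_iD(m_i)\le q_iD(n_i)+(v_i-\tilde v_i)_++T/W.$$
Summed over $i$ and integrated, each of the last two terms is at most 1. This proves the first inequality.

On $[1,s_*)$, the product $Wq_i$ is 0 before activation and $\psi(n_i)/\psi'(m_i)$ afterwards. It is therefore nondecreasing. For $s<s'$ in this interval, it follows that
$$\sum_i(q_i(s)-q_i(s'))_+\le\sum_iq_i(s)\Big(1-\frac{W(s)}{W(s')}\Big)\le\ln\frac{W(s')}{W(s)}.$$
Since $W(1)\ge1$, this interval contributes at most $\ln(KT^2)$ to $V^-(q)$. The jump at $s_*$ contributes at most 1, and Lemma 2 covers the rest. Thus
$$V^+(q)\le1+V^-(q)\le2+3\ln T+6(1+\ln T)\ln K\le\Lambda.$$
Finally, $q_t-q_{t-1}=\int_0^1[q(t-1+u)-q(t-2+u)]\,du$, so the discrete upward variation is at most $V^+(q)$. ∎

**Lemma 4.** *For $\gamma<1$, Algorithm 1 and the vectors of Lemma 3 satisfy*
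$$E\sum_tq_t\cdot g_t\le\frac{E[G_\phi]}{1-\gamma}+\frac{2K}\gamma(\Lambda+1)\ln T.$$

*Proof.* Let $L_{t,i}=\ln(1/y_{t,i})\in[0,2\ln T]$. The update gives
$$\eta\hat g_{t,i}\le\ln Z_t+\ln\frac T{T-1}+L_{t,i}-L_{t+1,i}.$$
Multiply by $q_{t,i}$, sum over $i$ and $t$, and sum the last two terms by parts. Since $Z_t\ge1$ and $T\ln\frac T{T-1}\le2\ln T$,
$$\eta\sum_tq_t\cdot\hat g_t\le\sum_t\ln Z_t+2(\Lambda+1)\ln T.$$
Let $E_t$ denote expectation given the past. Since $q_t$ is determined by the past, $E_t[q_t\cdot\hat g_t]=q_t\cdot g_t$. Also $\eta\hat g_{t,i}\le1$, and $e^u\le1+u+u^2$ on $[0,1]$. Therefore
$$E_t\ln Z_t\le\eta\sum_ig_{t,i}\Big(y_{t,i}+\frac\eta{1-\gamma}\Big)=\frac{\eta}{1-\gamma}E_t[z(t)].$$
Take expectations and divide by $\eta$. ∎

Lemmas 3 and 4 give
$$(1-\gamma)G(m)\le E[G_\phi]+3+\frac{2K}\gamma(\Lambda+1)\ln T\le E[G_\phi]+\frac{64K\ln K\ln^2T}\gamma.$$
This is trivial for $\gamma=1$. Taking the supremum over $m$ proves the first bound of Theorem 1. The second follows from $R(T)\le G^*\le T$. ∎

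### D. Proof of Theorem 2

For (a) and (b), we show that sublinear regret forces the inequality of Lemma 1. Small rewards can steer the player into a chosen state, and from that state the player must be able to imitate the benchmark.

In these two parts, $\psi$, $F$ and $U_\mu$ are built from $d$. Replacing $\Pi$ by its uniform closure does not change the regret. By the Arzelà–Ascoli theorem $\Pi$ is then compact, so the supremum in Definition 2 is attained.

Suppose that, along some sequence $N\to\infty$, there are policies whose regret is at most $o(N)$ uniformly in $r$. All limits in $N$ are along this sequence. Let $X$ be the random schedule on $[0,\tau]$ that linearly interpolates $X(t/N)=n(t)/N$.

We say that the rewards equal $\mu$ on $(s,s']$ if $r(t)=\mu$ for $sN<t\le s'N$. By uniform continuity of $d$ on $[0,\tau]$, the player's gain in these rounds is
$$N\big[U_\mu(X(s'))-U_\mu(X(s))\big]+o(N),$$
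uniformly over the plays. The same formula holds for a schedule $m$ in place of $X$.

**Lemma 5.** *If the rewards equal $\mu$ on $(0,s]$, then $E[\max_{\Delta_s}U_\mu-U_\mu(X(s))]\to0$. Hence the distance from $X(s)$ to the set of maximizers tends to 0 in probability.*

*Proof.* Later rewards do not affect the law of $n(\lfloor sN\rfloor)$, so we may set them to zero. By completeness, the regret is then $N$ times the stated expectation, up to $o(N)$. The quantity inside the expectation is nonnegative, so the second claim follows by compactness of $\Delta_s$. ∎

**Lemma 6.** *The shape $d$ is nonincreasing on $[0,\tau/2]$.*

*Proof.* We first show that $d(y)\le d(0)$ for $0<y<\tau$. Let $e_i$ be the $i$-th unit vector. Let the rewards equal $\varepsilon e_1$ on $(0,y]$, then $e_2$ on $(y,y+h]$, then zero. By Lemma 5, $X_2(y)\to0$ in probability. By completeness, some schedule in $\Pi$ plays only arm 2 until time $y+h$. Letting $N\to\infty$ gives
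$$F(y+h)-F(y)\le\varepsilon y+F(h).$$
Let $\varepsilon\to0$, divide by $h$, and let $h\to0$.

Now suppose that $x<y\le\tau/2$ and $d(x)<d(y)$. Then $x>0$, and there is $\alpha\in(0,1)$ with
$$d(x)<\alpha d(0)<d(y).$$
Let the rewards equal $\mu=(1,\alpha,0,\dots,0)$ throughout. By Lemma 5 and bounded convergence, $E\int_0^\tau[\max_{\Delta_s}U_\mu-U_\mu(X(s))]\,ds\to0$. Choose realizations of $X$ along which the integral tends to zero, and extract a uniform limit $\xi$. It is a schedule, and by continuity $\xi(s)$ maximizes $U_\mu$ on $\Delta_s$ for every $s$.

Optimality gives $\xi_i=0$ for $i\ge3$. It also gives $\xi_1\ge\xi_2$, since otherwise exchanging the two counts increases $U_\mu$. Thus $\xi_1(2y)\ge y$, and there are times $s<s'$ with $\xi_1(s)=x$ and $\xi_1(s')=y$.

We have $\alpha d(\xi_2(s'))\le\alpha d(0)<d(y)$. So $\xi_2(s')=0$, since otherwise moving a little mass from arm 2 to arm 1 increases $U_\mu$. Therefore $\xi_2(s)=0$ too. But $d(x)<\alpha d(0)$, so at time $s$, moving a little mass from arm 1 to arm 2 increases $U_\mu$. This is a contradiction. ∎

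**Lemma 7.** *Let $0<s<\tau$, with $d$ nonincreasing on $[0,s]$. Let $x\in\Delta_s$.*

*(i) Some $m\in\Pi$ satisfies $\psi(m_i(s))=\psi(x_i)$ for all $i$.*

*(ii) For every $m\in\Pi$ and every limit point $v$ of $(m(s+h)-m(s))/h$ as $h\downarrow0$,*
$$\sum_iv_i\frac{\psi(x_i)}{\psi(m_i(s))}\le1.\tag{3}$$

*Proof.* Put $\mu_i=d(s)/d(x_i)\in(0,1]$. For $x'\in\Delta_s$, concavity of $F$ on $[0,s]$ gives
$$\mu_i\big(F(x_i')-F(x_i)\big)\le d(s)(x_i'-x_i),$$
with equality only if $d(x_i')=d(x_i)$. Summing over $i$ shows that $x$ maximizes $U_\mu$ on $\Delta_s$, and that every maximizer $x'$ has $d(x_i')=d(x_i)$ for all $i$. Completeness now gives (i).

For (ii), let the rewards equal $\varepsilon\mu$ on $(0,s]$, then $\mu$ on $(s,s+h]$, then zero. By Lemma 5, $\mu_id(X_i(s))\to d(s)$ in probability for every $i$. So in the second phase all arms pay the player almost the same amount. If $\omega$ is the modulus of continuity of $d$ on $[0,\tau]$, letting $N\to\infty$ gives
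$$U_\mu(m(s+h))-U_\mu(m(s))\le\varepsilon s+h\big(d(s)+\omega(h)\big).$$
Let $\varepsilon\to0$, divide by $h\,d(s)$, and let $h\to0$ along the sequence that defines $v$. ∎

*Proof of (a).* Let $0<b\le\tau/4$ and $s=2b$. By Lemmas 6 and 7(i), there is $m\in\Pi$ such that the coordinates of $m(s)$ and of $(b,b,0,\dots,0)$ have the same values of $\psi$. Take a limit point $v\in\Delta_1$ as in Lemma 7(ii).

Let $0\le u\le b$. Average (3) over the two points $x=(b\pm u,b\mp u,0,\dots,0)$. This gives
$$(v_1+v_2)\,\frac{\psi(b+u)+\psi(b-u)}{2\psi(b)}\le v_1+v_2.$$
If $v_1+v_2>0$, then $\psi(b+u)+\psi(b-u)\le2\psi(b)$.

Otherwise $v_j>0$ for some $j\ge3$, and (3) at $x=se_j$ gives $\psi(s)\le\psi(0)$. Then $\psi$ is constant on $[0,2b]$, and the same inequality holds.

So $\psi$ is continuous and midpoint concave on $[0,\tau/4]$, hence concave there. This proves (a) by contraposition. ∎

*Proof of (b).* Let $\psi$ be concave and strictly increasing, and let $m\in\Pi$. We show that $m$ is greedy.

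For almost every $s$, the derivative $\dot m(s)$ exists. Put $k_i=\dot m_i(s)/\psi(m_i(s))$. Inequality (3) is an equality at $x=m(s)$, so $m(s)$ maximizes $\sum_ik_i\psi(x_i)$ over $\Delta_s$.

Some $k_j$ is positive. Hence $k_i>0$ whenever $m_i(s)>0$, since otherwise moving mass from $i$ to $j$ increases the sum. So each $m_i$ is strictly increasing once it is positive.

A concave function has at most countably many corners. Thus, for almost every $s$, $\psi$ is differentiable at every positive $m_i(s)$. The first-order condition then shows that
$$\frac{d}{ds}\ln\psi(m_i(s))=k_i\psi'(m_i(s))$$
takes a common value $\ell(s)\ge0$ on all arms with $m_i(s)>0$.

The function $\ln\psi(m_i(\cdot))$ is continuous, and it is locally Lipschitz where $m_i>0$. With $\theta_i=\psi(m_i(\tau))$, integration gives
$$\ln\big(\theta_id(m_i(s))\big)=\int_s^\tau\ell(u)\,\mathbf 1\{m_i(u)>0\}\,du.$$
Every arm with $m_i(s)>0$ maximizes the right side. These are the optimality conditions for the strictly concave function $U_\theta$ on $\Delta_s$. Hence $m=m^\theta$. ∎

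*Proof of (c).* We return to bandit feedback, with $F$ built from $D$. For a constant shape, $\mathcal G$ contains the single arms. We then apply [2, Theorem 5.1]: for rewards in $[0,1]$, every policy has worst-case regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ against the best arm.

Otherwise, there are $x_0\in(0,\tau]$ and $0<k_1\le k_2$ such that all slopes of $\ln(1/d)$ on $[0,x_0]$ lie in $[k_1,k_2]$. Put
$$d_0=d(x_0),\qquad T_0=\lfloor x_0N\rfloor,\qquad h=\big\lfloor\sqrt{(K-1)T_0}\big\rfloor.$$
For small $c$ we have $T_0\ge K$, so $1\le h\le T_0$. Consider a policy with worst-case regret $R$.

In the first instance, $r_1(t)=1/2$ for $t\le T_0$, and all other rewards are zero. Playing only arm 1 is greedy for suitable weights and gains $F(T_0)/2$. A player who makes $M$ plays of other arms by round $T_0$ gains at most $(F(T_0)-d_0M+1)/2$. Hence $E[M]\le2(R+1)/d_0$.

The first $T_0$ rounds contain at least $T_0/(2h)$ disjoint windows of length $h$. So for some arm $j\ne1$ and some window $(s,s+h]$, the probability $P$ of playing $j$ in the window satisfies
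$$P\le\frac{4(R+1)h}{d_0(K-1)T_0}\le\frac{4(R+1)}{d_0h}.$$

In the second instance, also set $r_j=1$ in this window, and set all rewards to zero after it. Up to the end of the window, the observations agree until $j$ is played in it, so $P$ is unchanged. The player's expected gain is at most $(F(s+h)+1)/2+hP$.

Take $\theta_1=1/D(s)$, $\theta_j=1/D(0)$ and very small weights on the other arms. This greedy schedule plays only arm 1 until time $s$. In the window it spends a time $y$ on arm $j$, where
$$\frac{D(0)}{D(y)}=\frac{D(s)}{D(s+h-y)}.$$
Thus $k_2y\ge k_1(h-y)$. Since $F$ is subadditive, the schedule gains
$$\tfrac12F(s+h-y)+F(y)\ge\tfrac12F(s+h)+\tfrac12d_0y.$$
Comparing the two gains gives
$$(R+1)\Big(1+\frac4{d_0}\Big)\ge\frac{d_0k_1}{2(k_1+k_2)}\,h,$$
which proves (c). ∎

### E. Proof of Theorem 3

Lemma 8 replaces the benchmark by a maximum over a curved set. Lemma 9 shows that, on this set, the cost of each update is an increment of a logarithm. These costs can then be summed by parts.

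**Lemma 8.** *For every greedy schedule or fixed mixture $m$, there is $\pi\in\Delta_1$ with*
$$G(m)\le E\sum_iS_i(T)\pi_i^{1-a}+K\Big(3+\ln K+\frac1a\Big).$$

*Proof.* We first find $\pi$ such that, almost everywhere,
$$\dot m_i(s)D(m_i(s))\le\pi_i^{1-a}\,\frac{(s+K)^{1-a}}{s+1}.\tag{4}$$
For $m(s)=s\pi$, this follows from $1+s\pi_i\ge\pi_i(1+s)$.

For $m^\theta$, take $\pi_i\propto\theta_i^{1/a}$. By (1), $1+m_i=\max\{1,\pi_iu\}$ for some $u=u(s)$. Summing over all arms gives $u\le s+K$. Summing over the set $A$ of active arms gives $u\sum_{j\in A}\pi_j=s+|A|$. An active arm therefore has $\dot m_i=\pi_iu/(s+|A|)$ and $D(m_i)=(\pi_iu)^{-a}$, and (4) follows.

For $s\in[t-1,t]$, the right side of (4) is at most $\pi_i^{1-a}c_t(1+K/t)$. Also $\sum_i\pi_i^{1-a}\le K^a$ and $K^ac_t\le\min\{1,(K/t)^a\}$. Hence
$$G(m)\le\sum_tc_t\sum_ir_i(t)\pi_i^{1-a}+K\Big(1+\ln K+\frac1a\Big).$$
In the $j$-th sweep, $K^ac_t\le j^{-2}$, so all the sweeps together contribute at most $2K$ to the sum. In every other round, the expected increment of $S_i$ is $c_tr_i(t)$. ∎

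The maximizer $\pi_t$ has positive coordinates. With $\beta=2\delta_t$, it has a Lagrange multiplier $\nu$ satisfying
$$\nu\pi_{t,j}=(1-a)S_j(t-1)\pi_{t,j}^{1-a}+\beta\qquad\text{for all }j.\tag{5}$$

**Lemma 9.** *In every round,*
$$\Phi_t(S(t))-\Phi_t(S(t-1))\le z(t)+\frac{2\delta_t}a\sum_i\ln\frac{S_i(t)}{S_i(t-1)}.$$

*Proof.* In a sweep the left side is zero. In any other round, Hölder's inequality gives
$$\sum_j\pi_{t,j}^{1-a}(1+n_j(t-1))^a\le(t-1+K)^a=1/c_t.$$
So $p_{t,j}\ge c_t\pi_{t,j}^{1-a}/D(n_j(t-1))$ for every $j$. For $i=i_t$, put
$$Y=S_i(t-1)\pi_{t,i}^{1-a},\qquad\zeta=\big(S_i(t)-S_i(t-1)\big)\pi_{t,i}^{1-a}.$$
The bound on $p_{t,i}$ gives $\zeta\le z(t)$. Since $n_i(t-1)\ge J_t$, we also have $z(t)\le\delta_t=\beta/2$.

For every $S\ge0$,
$$\Phi_t(S)\le\nu+\sum_j\sup_{x>0}\big[S_jx^{1-a}+\beta\ln(Kx)-\nu x\big],$$
with equality at $S=S(t-1)$ by (5). Only the $i$-th term changes in round $t$. Substituting $x=u\pi_{t,i}$ bounds the increase of $\Phi_t$ by $\sup_{u>0}f(u)$, where
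$$f(u)=(Y+\zeta)u^{1-a}-Y+\beta\ln u-\big((1-a)Y+\beta\big)(u-1).$$

The function $f$ is concave, with $f(1)=\zeta$, $f'(1)=(1-a)\zeta\ge0$ and $f'(2)\le\zeta-\beta/2\le0$. Its maximum therefore lies in $[1,2]$. On this interval $f''\le-a(1-a)(Y+\zeta)/4$. Thus
$$\sup f\le\zeta+\frac{2\zeta}{a}\cdot\frac{\zeta}{Y+\zeta}.$$
Finally, $\zeta/(Y+\zeta)=1-S_i(t-1)/S_i(t)\le\ln(S_i(t)/S_i(t-1))$. ∎

We now sum over the rounds. Sweep $J_t+1$ is not completed before round $t$, so $t\le2K(1+J_t)^{2/a}$. Also $1+J_t\le t$. Hence
$$1/t\le\delta_t\le\min\{1,(2K/t)^{a^2/2}\}.$$
Put $\varepsilon_t=\delta_t-\delta_{t+1}\ge0$ for $t<T$, and $\varepsilon_T=\delta_T$. Then
$$B:=\sum_{t\le T}\varepsilon_t\ln(t+1)=\sum_{t\le T}\delta_t\ln\Big(1+\frac1t\Big)\le1+\ln(2K)+\frac2{a^2}\le\ln K+\frac4{a^2}.$$

*Updates.* We have $E[S_i(t)]\le t+1$. Lemma 9, summation by parts and Jensen's inequality give
$$E\sum_{t\le T}\big[\Phi_t(S(t))-\Phi_t(S(t-1))\big]\le E[G_\phi]+\frac{2KB}a.\tag{6}$$

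*Changes of the barrier.* In round $t+1$, equation (5) gives $\nu\le\|S(t)\|_1+K\beta$ and $\nu\pi_{t+1,i}\ge\beta$. Therefore
$$E\,\frac1{K\pi_{t+1,i}}\le1+\frac{E\|S(t)\|_1}{2K\delta_{t+1}}\le(t+1)^2.$$
Evaluating both objectives at $\pi_{t+1}$ and using Jensen's inequality, we get for $1\le t<T$
$$E\big[\Phi_{t+1}(S(t))-\Phi_t(S(t))\big]\le4K\varepsilon_t\ln(t+1).\tag{7}$$

*Endpoints.* We have $\Phi_1(S(0))\le K^a\le K$. For $\pi\in\Delta_1$, evaluate the last objective at $(1-\alpha)\pi+\alpha\mathbf 1/K$ with $\alpha=(T+1)^{-2}$. This gives
$$E\,\Phi_T(S(T))\ge E\sum_iS_i(T)\pi_i^{1-a}-K-4K\varepsilon_T\ln(T+1).\tag{8}$$

Adding (6) and (7) and using (8),
$$E\sum_iS_i(T)\pi_i^{1-a}\le E[G_\phi]+2K+\frac{6KB}a.$$
By Lemma 8,
$$R(T)\le K\Big(5+\ln K+\frac1a\Big)+\frac{6K}a\Big(\ln K+\frac4{a^2}\Big)\le\frac Ka\Big(7\ln K+\frac{30}{a^2}\Big).\qquad∎$$

## IV. EXAMPLES

Three families of trends are simulated in [1]. We report no simulations, since the criterion settles each family. Call a shape *learnable* if, for every $\tau$, it admits a complete benchmark with sublinear regret. For a twice differentiable shape, the criterion reads
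$$d\,d''\ge2(d')^2.$$

**Decreasing reward functions.** For $a\ge0$, the power law $(1+x)^{-a}$ is learnable exactly when $a\le1$.

The exponential forgetting curve $e^{-x}$, which motivates the music application in [1], is not learnable. Adding a floor gives a sharp threshold. For $d(x)=b+(1-b)e^{-x}$ with $0\le b<1$, the criterion becomes $b\ge(1-b)e^{-x}$ for all $x\ge0$, that is, $b\ge1/2$. If a song keeps at least half of its initial appeal, the minimax regret against $\mathcal G$ is $\tilde\Theta(\sqrt{KT})$. If it keeps less, the regret is linear against every complete benchmark.

**Sigmoid reward functions.** A positive concave function on $[0,\infty)$ is nondecreasing, so every learnable shape is nonincreasing. No increasing sigmoid is learnable, however small its amplitude.

**Gaussian reward functions.** The reciprocal of $e^{-(x-x_0)^2/\sigma^2}$ is strictly convex. The regret is therefore linear for every $\tau$, even when the peak is at $x_0=0$ and the trend only decreases.

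## V. CONCLUSION

We have characterized when the bandit problem with known trend remains learnable under arbitrary base rewards. If the reciprocal of the trend is concave, a standard tracking algorithm competes with every greedy schedule at nearly the classical rate. For any other shape, neither knowledge of the trend nor full feedback prevents linear regret. For power laws with exponent in $(0,1)$, an algorithm adjusted to the trend has bounded regret.

Three questions remain open: the logarithmic gap between Theorems 1 and 2(c), the exact rate for each fixed trend as the horizon grows, and the best fraction of the benchmark that can be guaranteed when the criterion fails.
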